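# Oblique Decision Trees from a Single Directional Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lee and Jaakkola that oblique decision trees and locally constant networks compute the same functions. One ReLU neuron can send a directional derivative to the correct side of an oblique split and cancel it on the other side. Consequently, a tree with $n$ decision nodes is the derivative, in one fixed direction, of a ReLU network with at most $n$ neurons. This identity replaces three steps of the original passage from trees to derivatives: building a lookup table, recovering the activation pattern from the Jacobian, and invoking an interpolation theorem. It also shows that an affine readout always suffices. We recover the original size bounds and the equivalence of the two architectures over a fixed network. All statements hold at every input, including decision boundaries.

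## 1 Introduction

An oblique decision tree (Breiman et al., 1984; Murthy et al., 1994) routes an input through a sequence of affine tests and returns the constant stored at a leaf. A ReLU network is continuous, so it cannot compute a non-constant function of this kind. Its derivatives, however, are piece-wise constant.

Lee & Jaakkola (2020) used this fact to define *locally constant networks*. Their *standard* architecture feeds the input Jacobian of the hidden neurons to a second network, the readout. Their *canonical* architecture looks up the activation pattern in a table. Their main result (Theorems 2, 3 and 8 of that paper) is that both architectures represent exactly the oblique decision trees. To get from a tree to a standard network, they first encode the tree as a table. They then show, by an induction with a case analysis of feasible activations, that the Jacobian determines the activation pattern. Finally, they cite an interpolation theorem to turn the table into a readout.

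In this work, we integrate the tree instead. Suppose that on the real line $F$ equals $F^-$ to the left of a point $c$ and $F^+$ to its right, and that $f^\pm$ are antiderivatives of $F^\pm$. Then

$$f(t)=f^-(\min(t,c))+f^+(\max(t,c))$$

is an antiderivative of $F$, and one ReLU neuron supplies both the minimum and the maximum. The same formula works in $\mathbb R^D$ along any direction transverse to the splits. A tree is therefore itself a derivative of a network, and nothing has to be decoded or interpolated.

The converse follows by branching on the first neuron. The equivalence of the three classes thus takes two short inductions and uses no outside results.

## 2 Related Work

Turning a ReLU network into a tree, with one level per neuron, is a known construction. It is Theorem 3 of Lee & Jaakkola (2020), and versions appear in Nguyen et al. (2020) and Aytekin (2022). Orfanos & Lelis (2023) give it as a recursive algorithm. Our Theorem 3 builds the same tree and carries the Jacobian along with it.

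In the other direction, the usual encodings evaluate all tests in parallel and then select a leaf. The selection is made by threshold gates in Sethi (1990) and by a table in Lee & Jaakkola (2020). Panda et al. (2024) use an argmax and exclude inputs on decision boundaries. Our Theorem 2 has no selection stage. Its one-dimensional case is the calculus rule for splitting an integral, but we are not aware of an earlier use of this rule to represent oblique trees by derivatives of networks.

We borrow two standard devices. The dot notation below is forward-mode differentiation (Wengert, 1964). The readout in §3.4 projects finitely many points to a line and interpolates there, as in Theorem 1 of Zhang et al. (2017).

## 3 Methodology

We fix notation in §3.1 and recall the two architectures in §3.2. The main theorem is proved in §3.3, and its refinement for a fixed network in §3.4.

### 3.1 Notation and basics

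Let $\sigma(t)=\max(0,t)$. A *network* $f:\mathbb R^D\to\mathbb R^L$ with $M\ge0$ neurons is given by

$$z_i=\text{an affine function of }(x,a_1,\dots,a_{i-1}),\qquad a_i=\sigma(z_i)\qquad(i=1,\dots,M),$$

with output $f(x)=Ax+B\,(a_1,\dots,a_M)^\top+b$. These are the densely connected ReLU networks of Lee and Jaakkola, with the neurons listed layer by layer. The *activation pattern* $o(x)\in\{0,1\}^M$ has entries $o_i=\mathbb I[z_i\ge0]$.

As in their paper, derivatives are defined at every input by the chain rule with $\sigma'(0)=1$. Explicitly, a dot denotes the derivative in a direction $v\in\mathbb R^D$. We set

$$\dot x=v,\qquad \dot a_i=o_i\,\dot z_i,$$

and differentiate affine expressions in the usual way. Every dotted quantity is linear in $v$. This defines the neuron Jacobian $J(x)\in\mathbb R^{M\times D}$ and the output Jacobian $J_f(x)\in\mathbb R^{L\times D}$:

$$(\dot a_1,\dots,\dot a_M)^\top=J(x)v,\qquad \dot f=J_f(x)v=Av+BJ(x)v. \tag{1}$$

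If $f$ sits inside a larger network and receives the input $y$, the same recursion starts from $(y,\dot y)$ in place of $(x,v)$. The derivative of $f(y)$ is then $J_f(y)\dot y$.

### 3.2 Canonical and standard locally constant networks

**Canonical architecture.** A canonical locally constant network is a function $x\mapsto g(o(x))$, where $g:\{0,1\}^M\to\mathbb R^L$ is arbitrary.

**Standard architecture.** A standard locally constant network is a function $x\mapsto g_\phi(J(x))$, where the readout $g_\phi$ is a fully-connected network applied to the entries of $J(x)$. An affine readout is the case with no hidden layer, which Lee and Jaakkola use for classification.

A toy example shows the mechanism of our proof. On $\mathbb R^2$, take

$$f(s,t)=\sigma\big(t-s+\sigma(s)\big),\qquad v=(1,1).$$

If $s\ge0$, the outer neuron receives $t$, and $\dot f=\mathbb I[t\ge0]$. If $s<0$, it receives $t-s$, which does not vary along $v$, and $\dot f=0$. Hence $\dot f=\mathbb I[s\ge0,\ t\ge0]$, a tree with two decision nodes.

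### 3.3 Representational equivalence

**Definition 1.** An *oblique decision tree* is either a leaf, which computes a constant, or a decision node $(w,\beta)\in\mathbb R^D\times\mathbb R$ with two smaller trees $F^-,F^+$ below it, which computes

$$F(x)=\begin{cases}F^+(x)&\text{if }w^\top x+\beta\ge0,\\ F^-(x)&\text{if }w^\top x+\beta<0.\end{cases}$$

Requiring complete trees of positive depth, as the original definition does, gives the same functions, since a leaf can be replaced by a test above two copies of that leaf.

We first turn each decision node into a neuron.

**Theorem 2.** *For every oblique decision tree $F$ with $n$ decision nodes, there are a vector $v$ and a network $f$ with at most $n$ neurons such that $F(x)=J_f(x)v$ for all $x\in\mathbb R^D$.*

*Proof.* A node with $w=0$ always selects the same subtree, so replace it by that subtree. Choose $v\neq0$ with $w^\top v\ne0$ at every remaining node. This is possible because finitely many proper subspaces do not cover $\mathbb R^D$. Keeping $v$ fixed, we induct on the tree.

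For a leaf with value $c\in\mathbb R^L$, take $f(x)=c\,v^\top x/\|v\|^2$. It has no neurons, and $\dot f=c$.

Otherwise, let $z=w^\top x+\beta$ be the root test, and let $f^\pm$ be networks for the subtrees $F^\pm$. Add the single neuron $a=\sigma(z)$, put $u=v/(w^\top v)$, and define

$$x^-=x-au,\qquad x^+=x-(z-a)u,\qquad f(x)=f^-(x^-)+f^+(x^+). \tag{2}$$

This is a network because $x^\pm$ are affine in $(x,a)$. Since $\dot z\,u=v$, we have

$$\begin{aligned}
z\ge0:&\quad a=z,\ \ \dot a=\dot z, &&\text{so}\quad x^+=x,\ \ \dot x^+=v,\ \ \dot x^-=0;\\
z<0:&\quad a=0,\ \ \dot a=0, &&\text{so}\quad x^-=x,\ \ \dot x^-=v,\ \ \dot x^+=0.
\end{aligned}$$

Thus $\dot f=J_{f^-}(x^-)\dot x^-+J_{f^+}(x^+)\dot x^+$ equals $J_{f^+}(x)v=F^+(x)$ in the first case and $J_{f^-}(x)v=F^-(x)$ in the second. $\square$

Next we turn each neuron into a level of a tree.

**Theorem 3.** *For a network with $M$ neurons, the map $x\mapsto(o(x),J(x))$ is computed by a complete oblique decision tree of depth $M$ whose decisions on input $x$ are $o_1(x),\dots,o_M(x)$.*

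*Proof.* We induct on $M$. For $M=0$ take a leaf. Otherwise write $z_1=w^\top x+\beta$. For $r\in\{0,1\}$, delete the first neuron and substitute $r(w^\top x+\beta)$ for $a_1$. This leaves a network with $M-1$ neurons, whose pattern and Jacobian we call $o^r$ and $J^r$. At an input with $o_1(x)=r$, the substitution changes neither $a_1$ nor $\dot a_1$, so

$$o(x)=\big(r,\ o^r(x)\big),\qquad J(x)=\begin{pmatrix}r\,w^\top\\ J^r(x)\end{pmatrix}. \tag{3}$$

Put $(w,\beta)$ at the root. On branch $r$, attach the tree for $(o^r,J^r)$, with $r$ and $rw^\top$ prefixed to its leaf values. $\square$

The main theorem follows. Its conditions (a), (c) and (d) are those of Lee and Jaakkola, and (b) is the new link between them.

**Theorem 4 (main theorem).** *For $F:\mathbb R^D\to\mathbb R^L$, the following are equivalent.*

- *(a) $F$ is an oblique decision tree.*
- *(b) $F(x)=J_f(x)v$ for all $x$, for some network $f$ and some fixed vector $v$.*
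- *(c) $F$ is a standard locally constant network.*
- *(d) $F$ is a canonical locally constant network.*

*Proof.* (a)⇒(b) is Theorem 2.

(b)⇒(c): by Eq. (1), $J_f(x)v$ is an affine function of $J(x)$.

(c)⇒(d): in the tree of Theorem 3, $o(x)$ determines the leaf, and hence $J(x)$.

(d)⇒(a): apply $g$ to the pattern stored at each leaf of that tree. $\square$

**Remark 5.** The sizes match the original ones. A tree of depth $T$ needs at most $2^T-1$ neurons, and either architecture with $M$ neurons yields a tree of depth $M$. In addition, the readout in (c) can now be taken affine.

**Remark 6.** For (a)⇒(d) alone, the original construction is already immediate and uses one hidden layer: give each test its own neuron, so that $o(x)$ determines the leaf. That construction cannot in general reach (c) without a nonlinear readout, as the following argument shows (see Khalife et al., 2021, for a similar obstruction).

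With one hidden layer, an affine function $F$ of $J(x)$ is a constant plus a linear combination of half-space indicators $h$. For small $p$ off the boundaries, $h(p)+h(-p)$ equals $1$ if the boundary of $h$ contains the origin, and $2h(0)$ otherwise. So $F(p)+F(-p)$ is the same for all such $p$. This fails for the quadrant indicator of §3.2.

### 3.4 Equivalence over a fixed network

Theorem 8 of Lee & Jaakkola (2020) also says that the two architectures agree when the underlying network is held fixed. Theorem 4 did not need this refinement, but it can be read off from Eq. (3).

**Theorem 7.** *For any fixed network, the functions $g(o(x))$ and the functions $g_\phi(J(x))$ form the same class.*

*Proof.* By Theorem 3, $o(x)$ determines $J(x)$, which gives one inclusion.

For the other, we show by induction on $M$ that $J(x)=J(x')$ implies $o(x)=o(x')$. The case $M=0$ is empty. For $M\ge1$, the first rows in Eq. (3) give $o_1(x)w=o_1(x')w$. If $w\ne0$ we cancel it, and if $w=0$ then $o_1$ is constant. Either way $x$ and $x'$ have the same first bit $r$, and the induction hypothesis applies to $J^r(x)=J^r(x')$.

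So $g(o(x))$ depends only on $J(x)$, which takes finitely many values. Choose a linear functional $\lambda$ that separates these values. Let $t_1<\dots<t_K$ be their images and $y_1,\dots,y_K$ the required outputs. With $s_0=0$ and $s_k=(y_{k+1}-y_k)/(t_{k+1}-t_k)$, set

$$g_\phi(X)=y_1+\sum_{k=1}^{K-1}(s_k-s_{k-1})\,\sigma\big(\lambda(X)-t_k\big).$$

This is a fully-connected network with one hidden layer. As a function of $\lambda(X)$, it equals $y_1$ at $t_1$ and has slope $s_k$ on $[t_k,t_{k+1}]$. It therefore equals $y_k$ at every $t_k$. $\square$

**Discussion.** In their implementation, Lee and Jaakkola append the intercept $a_i-(\nabla_x a_i)^\top x$ to each row of $J(x)$. The proofs above cover this variant: the first row in Eq. (3) becomes $r(w^\top,\beta)$, and the readouts we construct ignore the extra column.

## 4 Discussion and conclusion

The equivalence of oblique decision trees and locally constant networks comes down to two identities. Eq. (2) joins two networks by adding a neuron, and Eq. (3) splits one network into two by removing a neuron. The first identity also shows that a single directional derivative of the output already represents every tree. In particular, the affine readouts used in practice lose no expressive power when the number of neurons is unrestricted. The construction spends one neuron per decision node, and it does not tell us which trees are directional derivatives of much smaller networks.
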